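# Generic ill-posedness of best approximation from compact sets in a renormed non-separable Hilbert space

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** This paper concerns the problem $[f,p]$ of minimizing $\|f(x)-p\|$ over a complete metric space $X$ with more than one point. Here $p$ is a point of a Banach space $E$, and

$$f\colon X\to C \tag{0.1}$$

is a continuous mapping into a bounded closed convex body $C\subset E$. Under the uniform distance the mappings (0.1) form a complete space $\mathscr M(X,C)$. The problem is *well posed* if it has a unique solution, to which all minimizing sequences converge. "Most" means "all in some dense $G_\delta$ set". De Blasi and Myjak ([1], Theorems 2.1 and 2.3) proved the following.

(A) For each $p\in\overline{E\setminus C}$, the problem $[f,p]$ is well posed for most $f$.

(B) If $D\subset\overline{E\setminus C}$ is closed and *separable*, then for most $f$ the problem $[f,p]$ is well posed for most $p\in D$.

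We show that without separability the conclusion of (B) can be completely reversed. We construct an equivalent uniformly smooth norm on the Hilbert space of dimension $\mathfrak c=2^{\aleph_0}$, as close as we please to the original norm, with the following property. *If $X$ is compact and has no isolated points, then for most $f$ the points $p$ at which $[f,p]$ is well posed form a nowhere dense set, and for most $p$ the solutions form a Cantor set.* In the same space, for most compact sets $K$, the points having several nearest points in $K$ contain an open dense set.

A mere failure of (B) is easy to produce. In $c_0(\Gamma)$, with $\Gamma$ uncountable, a mapping with compact domain has a vanishing coordinate, and every $x$ is a solution when that coordinate of $p$ dominates. But there, by (A), most $f$ also have an open set of well posed problems. The difficulty is to obtain stable non-uniqueness near *every* point.

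Generic well-posedness for pairs consisting of a closed set and a point, and generic uniqueness for compact sets at a fixed point, hold in every Banach space (Reich and Zaslavski [8], Medjic [6]). In the opposite direction, Zamfirescu [11] showed that for most compact sets in $\boldsymbol R^n$, $n\ge2$, the points of non-uniqueness are dense. This was extended to strictly convex spaces in [2], [5], [12], and to every finite multiplicity in $\ell_2$ in [3]. In all these cases the points of non-uniqueness form a set of the first category, by a theorem of Stechkin [10]. Here their complement is nowhere dense.

Three familiar devices enter the proof. Lemma 1.2 is a quantitative form of Stechkin's idea of moving towards a nearest point. Lemma 1.3 iterates the argument showing that $A+n\operatorname{conv}A$ is convex in $\boldsymbol R^n$ (see Schneider [9]). The assignment of a new coordinate to each of $\mathfrak c$ countably determined objects occurs in constructions of Chebyshev sets (Klee [4], and [7]).

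Section 1 contains notations and lemmas on convex sets. The norm is defined in Section 2, and the generic property that we need is isolated in Section 3. The result for mappings (resp. compact sets) is proved in Section 4 (resp. 5).

**1. Notations and lemmas.** Let $\Gamma$ be a set of cardinality $\mathfrak c$, and let $H=\ell_2(\Gamma)$ be the real Hilbert space with basis $(e_\gamma)$. We write:

- $|\cdot|$ and $U$ for the norm and the closed unit ball of $H$;
- $H_T$ for the subspace of vectors supported by $T\subset\Gamma$, and $u_T$ for the projection of $u$ on it;
- $h_A(\psi)=\sup_{a\in A}\langle\psi,a\rangle$ for the support function of $A$;
- $A(\psi)$ for the *face* of $A$ on which this supremum is attained;
- $\widehat A=\overline{\operatorname{conv}}\,f(A)$, when a mapping $f$ defined on $A$ is given.

Bounded closed convex sets in $H$ are weakly compact. Hence their sums (including series with summable radii) and the convex hulls of their finite unions are closed. The face of a sum is the sum of the faces. The face of $\operatorname{conv}(A_1\cup\dots\cup A_k)$ is the convex hull of those $A_i(\psi)$ for which $h_{A_i}(\psi)$ is largest. For compact $K$, the face of $\overline{\operatorname{conv}}\,K$ is the closed convex hull of $K(\psi)$.

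DEFINITION 1.1. A body $B$ is *round* if $B=U+Q$, where $Q\subset\frac12U$ is non-empty, closed and convex. Symmetry is not required.

Then $\frac12U\subset B\subset\frac32U$, so the gauge $N=N_B$ is sublinear and $2$-Lipschitz. For $u\ne0$ there is a unit vector $\psi$ with $u/N(u)\in B(\psi)=\psi+Q(\psi)$. For every unit vector $\psi'$ this gives

$$N(u)h_B(\psi')-\langle\psi',u\rangle\ge N(u)(1-\langle\psi',\psi\rangle)=\tfrac12N(u)|\psi'-\psi|^2. \tag{1.1}$$

Thus $\psi$ is unique. We call it the *normal* at $u$ and denote it by $\nu_B(u)$.

LEMMA 1.1. *Let $B,B'$ be round, let $|u|,|u'|\in[r,1/r]$ with $r>0$, and put $\psi=\nu_B(u)$. Suppose that $|u-u'|\le\delta$, that $h_{B'}\ge h_B-\delta$ on the unit sphere, and that $h_{B'}(\psi)\le h_B(\psi)+\delta$. Then*

$$|N_{B'}(u')-N_B(u)|+|\nu_{B'}(u')-\psi|^2\le M\delta,$$

*where $M$ depends only on $r$.*

Proof. We have $B\subset(1+2\delta)B'$ and $N_{B'}(u)\ge\langle\psi,u\rangle/h_{B'}(\psi)\ge N_B(u)/(1+2\delta)$. This bounds the first term. It follows that $N_{B'}(u')h_{B'}(\psi)-\langle\psi,u'\rangle$ is at most a constant times $\delta$, and (1.1) for $B'$ bounds the second term. ∎

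LEMMA 1.2. *Let $B$ be round, $K$ compact and $p\notin K$. Let $N(p-\cdot)$ attain its minimum $\lambda$ on $K$ at $y$. Put $\psi=\nu_B(p-y)$ and $p'=p-\alpha(p-y)$, where $0<\alpha<1$. Then the minimum of $N(p'-\cdot)$ on $K$ is $(1-\alpha)\lambda$. If $y'\in K$ and $N(p'-y')\le(1-\alpha)\lambda+\delta$, then*

$$|\nu_B(p'-y')-\psi|\le\Delta,\qquad|\langle\psi,y'-y\rangle|\le2\delta+\Delta\operatorname{diam}K,\qquad\text{where }\Delta=\sqrt{\frac{3\delta}{\alpha(1-\alpha)\lambda}}.$$

Proof. The first assertion follows from $p-y'=\alpha(p-y)+(p'-y')$. Put $\psi'=\nu_B(p'-y')$ and $\chi=\nu_B(p-y')$. The same identity and (1.1) give

$$\lambda h_B(\chi)\le\langle\chi,p-y'\rangle\le(\lambda+\delta)h_B(\chi)-\tfrac\lambda2\big(\alpha|\chi-\psi|^2+(1-\alpha)|\chi-\psi'|^2\big).$$

The last bracket is at least $\alpha(1-\alpha)|\psi-\psi'|^2$, so $|\psi-\psi'|\le\Delta$. Finally, $\langle\psi,y-y'\rangle\le\delta h_B(\psi)$, while $\langle\psi',y'-y\rangle\le0$ because $N(p'-y)\le N(p'-y')$. These inequalities yield the second estimate. ∎

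LEMMA 1.3. *Let $f\colon X_0\to H$ be continuous, with $X_0$ compact. Let $\mathscr P_0,\mathscr P_1,\dots$ be successively finer finite partitions of $X_0$ into non-empty compact sets. Let $n_1,n_2,\dots$ be positive integers with $\sum_{k\ge0}n_{k+1}\sum_{A\in\mathscr P_k}\operatorname{diam}f(A)<\infty$. Choose $x_A\in A$ and put*

$$Y=\sum_{k\ge0}\ \sum_{A\in\mathscr P_k}n_{k+1}\big(\widehat A-f(x_A)\big).$$

*Suppose that, for each $k\ge1$, every level set of $\langle\psi,f(\cdot)\rangle$ meets at most $n_k$ members of $\mathscr P_k$. Then*

$$\widehat A(\psi)+\alpha Y(\psi)\subset f(A)+\alpha Y(\psi)\qquad(A\in\mathscr P_0,\ \alpha\ge1).$$

Proof. Let $u=c_k+\alpha y$, where $A_k\in\mathscr P_k$, $c_k\in\widehat{A_k}(\psi)$ and $y\in Y(\psi)$. The term of $\alpha y$ corresponding to $(k,A_k)$ is $m(c'-f(x_{A_k}))$, with $m=\alpha n_{k+1}$ and $c'\in\widehat{A_k}(\psi)$.

The point $(c_k+mc')/(m+1)$ is a convex combination of at most $n_{k+1}$ points, each lying in a face $\widehat{A'}(\psi)\subset\widehat{A_k}(\psi)$ with $A'\in\mathscr P_{k+1}$, $A'\subset A_k$. One of them, say $c_{k+1}\in\widehat{A_{k+1}}(\psi)$, has weight at least $1/(m+1)$. Hence $c_k+mc'=c_{k+1}+mc''$ with $c''\in\widehat{A_k}(\psi)$, and so $u\in c_{k+1}+\alpha Y(\psi)$.

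Start with $A_0=A$ and iterate. If $x\in\bigcap A_k$, then $c_k\to f(x)$. Since $Y(\psi)$ is closed, $u\in f(x)+\alpha Y(\psi)$. ∎

**2. A renorming of Hilbert space.** Let $0<\rho\le1$, let $T\subset\Gamma$ be countable, let $\xi\in H_T\cap U$, and let $0<w_i\le1$ for $i\in T$. The *lens* of radius $\rho$ with these data is

$$L(T,\xi,w)=\bigcup_{z\in H_T,\ |z|\le\rho}\big(z+R(z)U\big),\qquad R(z)=2\rho-\langle\xi,z\rangle-\tfrac12\sum_{i\in T}w_iz_i^2.$$

On the indicated ball $R$ is continuous and strictly concave, with $0<R\le3\rho$. Hence a lens is a closed convex subset of $4\rho U$. Note that $-L(T,\xi,w)=L(T,-\xi,w)$.

For a unit vector $\psi$, the face $L(\psi)$ is the single point $z+R(z)\psi$, where $z$ maximizes $\langle\psi,z\rangle+R(z)$. Thus

$$z_i=\frac{\psi_i-\xi_i}{w_i+\mu}\quad(i\in T),\qquad\text{where }\mu\ge0,\text{ and }\mu=0\text{ if }|z|<\rho. \tag{2.1}$$

Fix $0<\varepsilon<\frac12$ and put $\varepsilon_n=4^{-n}\varepsilon$, $\rho_n=\varepsilon_n^2/10$ for $n\ge1$. A *piece of level $n$* is a sum $Z=L+Y$, taken together with its defining data, where $L$ is a lens of radius $\rho_n$ and $Y\subset4\rho_nU$ is non-empty, compact and convex. Thus $Z\subset8\rho_nU$. The piece is *carried* by $S$ if $T\subset S$ and $Y\subset H_S$. Taking $T=\emptyset$ and $Y=\{0\}$ gives the piece $Z^0=2\rho_nU$.

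There are $\mathfrak c$ pieces. Split $\Gamma$ into sets $\Gamma_1,\Gamma_2,\dots$ of cardinality $\mathfrak c$. Assign to each $\gamma\in\Gamma_n$ a piece $Z_\gamma$ of level $n$, so that every such piece occurs uncountably often. Define

$$Q_n=\overline{\operatorname{conv}}\Big(9\rho_nU\cup\bigcup_{\gamma\in\Gamma_n}\pm(\varepsilon_ne_\gamma+Z_\gamma)\Big),\qquad B_E=U+\sum_{n\ge1}Q_n.$$

Since $Q_n\subset2\varepsilon_nU$, the set $B_E$ is the unit ball of a norm with

$$\|u\|\le|u|\le(1+\varepsilon)\|u\|.$$

From now on $E=(H,\|\cdot\|)$. The dual norm is the sum of $|\cdot|$ and a continuous seminorm. It is therefore uniformly convex, and $E$ is uniformly smooth.

Let $|\psi|=1$. If $\beta\in\Gamma_m$ and $|\psi_\beta|\le\varepsilon_m/20$, then $\psi$ is at most $8.5\rho_m$ on $\pm(\varepsilon_me_\beta+Z_\beta)$. Hence only the finitely many sets

$$9\rho_mU\quad\text{and}\quad\pm(\varepsilon_me_\beta+Z_\beta),\quad\beta\in\Gamma_m,\ |\psi_\beta|>\varepsilon_m/20, \tag{2.2}$$

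can contribute to the face $Q_m(\psi)$.

For $\gamma\in\Gamma_n$ and an arbitrary piece $Z$ of level $n$, consider the round bodies

$$B_n=U+\sum_{m\ne n}Q_m,\qquad B^{\gamma,Z}=B_n+\varepsilon_ne_\gamma+Z.$$

LEMMA 2.1. *Suppose that $Z=Z_\gamma$ and that the normal $\psi$ of $B^{\gamma,Z}$ at $u$ satisfies*

$$\psi_\gamma>2\varepsilon_n+\sup\{|\psi_\beta|:\beta\in\Gamma_n,\ \beta\ne\gamma\}. \tag{2.3}$$

*Then the gauge of $B^{\gamma,Z}$ at $u$ equals $\|u\|$.*

Proof. Since $2\varepsilon_n^2=20\rho_n$, (2.3) gives $h_{Q_n}(\psi)=\varepsilon_n\psi_\gamma+h_Z(\psi)$. So the bodies $B^{\gamma,Z}\subset B_E$ have the same supporting hyperplane with normal $\psi$. ∎

Call $S\subset\Gamma$ *saturated* if it is countable and carries $Z_\beta$ for every $\beta\in S$. Every countable set lies in a saturated one. For $\gamma\notin S$ we identify $H_{S\cup\{\gamma\}}$ with $H_S\oplus\boldsymbol R$.

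LEMMA 2.2. *Let $S$ be saturated.*

(i) *Let $Z$ be a piece of level $n$ carried by $S$. At non-zero points of $H_S\oplus\boldsymbol R$ the normal of $B^{\gamma,Z}$ lies in $H_S\oplus\boldsymbol R$, and neither the normal nor the gauge depends on $\gamma\in\Gamma_n\setminus S$.*

(ii) *Let $F\subset H_S$ be compact and $t>0$. If $n$ is large and $\gamma\in\Gamma_n\setminus S$, the normal of $B^{\gamma,Z^0}$ satisfies (2.3) at every point of $F+te_\gamma$.*

Proof. Let $\psi\in H_{S\cup\{\gamma\}}$ be a unit vector and $m\ne n$. Only indices $\beta\in S$ occur in (2.2). Hence $Q_m(\psi)$ consists of vectors $\alpha\psi+v$ with $0\le\alpha\le9\rho_m$ and $v\in H_S$, where the pairs $(\alpha,v)$ are determined by $m$ and $\psi_S$.

Thus $B^{\gamma,Z}(\psi)$ lies in $H_S\oplus\boldsymbol R$ and does not depend on $\gamma$. Consequently the section of $B^{\gamma,Z}$ by this subspace coincides with its projection. It is a round body of $H_S\oplus\boldsymbol R$, independent of $\gamma$, whose gauge and normals are those of $B^{\gamma,Z}$. This proves (i).

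For $Z=Z^0$ the support function of the section on the unit sphere has the form

$$1+\sum_{m\ne n}g_m(\psi_S)+\varepsilon_n\psi_\gamma+2\rho_n,$$

where $0\le g_m\le2\varepsilon_m$ and $g_m$ does not depend on $n$. These functions converge uniformly as $n\to\infty$. By Lemma 1.1 the normals converge uniformly on $F+te_\gamma$, so they all lie in one compact subset of $H_S\oplus\boldsymbol R$. Hence the right side of (2.3) tends to $0$ uniformly.

On the other hand, for $u\in F+te_\gamma$ we have $t/N(u)=\varepsilon_n+\alpha\psi_\gamma$ with $1\le\alpha\le2$. So $\psi_\gamma$ has a positive lower bound for large $n$. ∎

The next lemma controls the interference of all the other levels.

LEMMA 2.3. *Let $S$ be saturated, $n\ge1$, $\phi\in H_S$ and $\delta>0$. There are $\sigma\in(0,\delta)$ and $a,r\in H_S$, with $a_i,r_i>0$ for $i\in S$, having the following property. Let $\psi$ be a unit vector with $|\psi-\phi-te_\gamma|<\sigma$ for some $t\in\boldsymbol R$ and $\gamma\in\Gamma_n\setminus S$. If $b\in B_n(\psi)$, $v\in H_S$ and*

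$$v_i(\psi_i-\phi_i)\ge-r_i|v_i|\qquad(i\in S), \tag{2.4}$$

*then $\langle b,v\rangle\ge-\sum_ia_i|v_i|-\delta|v|$.*

Proof. Choose $M$ with $\sum_{m>M}2\varepsilon_m<\delta/3$, and let $\sigma<\min(\delta/6,\varepsilon_M/40)$. For $m\le M$, $m\neq n$, the indices in (2.2) belong to the fixed finite set $\{\beta:|\phi_\beta|>\varepsilon_M/40\}\subset S$. Therefore

$$b=b'+\alpha\psi+y+\sum_L\alpha_Lz^L.$$

Here $|b'|<\delta/3$, $0\le\alpha\le2$, $0\le\alpha_L\le1$, and $y$ lies in a fixed compact set. The sum runs over a fixed finite family of lenses carried by $S$, and $z^L$ is given by (2.1).

The vector $(\alpha\psi+y)_S$ is within $\delta/3$ of a fixed compact set. Hence it is within $2\delta/3$ of a fixed bounded set of vectors with a common finite support. So the first three terms obey an estimate of the required form.

Choose $r$ so that $\sum_{i\in T}(r_i/w_i)^2<\infty$ for each of the lenses. For any one of them, (2.1) and (2.4) give

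$$v_iz_i\ge-|v_i|\Big(\frac{r_i}{w_i}+\frac{|\phi_i-\xi_i|}{w_i+\mu}\Big)\qquad(i\in T).$$

It remains to bound the last fraction by a square summable family independent of $\psi$. This is immediate if $\sum_T(\phi_i-\xi_i)^2/w_i^2<\infty$. Otherwise there are $\mu_0>0$ and a finite $T_0\subset T$ with

$$\sum_{i\in T_0}(\phi_i-\xi_i)^2/(w_i+\mu_0)^2>\rho^2,$$

where $\rho$ is the radius of the lens. After decreasing $\sigma$, the same holds with $\psi$ in place of $\phi$. Since $|z|\le\rho$, we get $\mu>\mu_0$, and the family $|\phi_i-\xi_i|/\mu_0$ serves. ∎

**3. A generic property of mappings with compact domain.** Let $X$ be a non-empty compact metric space and let $f\colon X\to H$ be continuous. Its *support* is the countable set of indices $\gamma$ for which the coordinate $f_\gamma$ is not identically zero.

Given a unit vector $e$ and $\eta>0$, call $x\in X$ an $(e,\eta)$*-peak* if there is a unit vector $\psi$ with $\langle\psi,e\rangle\ge\eta$ such that

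$$\langle\psi,f(x')-f(x)\rangle\le|f(x')-f(x)|^2/\eta\qquad\text{whenever }\operatorname{dist}(x',x)<\eta.$$

A *frame* consists of a finite set $J\subset\Gamma$, an index $j\notin J$, distinct indices $j_0,\dots,j_m$ ($m\ge1$), and a vector $e=\pm e_{j_0}$.

DEFINITION 3.1. Let $0<\eta<1$. The mapping $f$ is $\eta$*-fine* for a frame if there are $\kappa\in(0,\eta)$ and disjoint compact sets $X_1,\dots,X_q\subset X$ ($q\ge m$), of diameter less than $\eta$, such that the following hold with $\tau=\eta\kappa^2$.

(a) Every $(e,\eta)$-peak lies in $\bigcup X_k$, and $\sum_k\operatorname{diam}f(X_k)\le\tau$.

(b) For every $\xi\in H$ there is $\theta\in(-\eta,\eta)$ with this property: if $\psi\in\xi+\theta e_j+H_J$ and $|\psi|\le2$, then each interval of length $\kappa$ meets at most $\operatorname{card}J+1$ of the sets $\langle\psi,f(X_k)\rangle$.

(c) For distinct $k_1,\dots,k_m$ and $t\in[-1,1]^m$ there are $\ell\in(0,\tau)$ and disjoint non-empty compact sets $A_i^+,A_i^-\subset\operatorname{int}X_{k_i}$ with

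$$|f(x^+)-f(x^-)-\ell(e_{j_i}-t_ie)|\le\tau\ell\qquad(x^\pm\in A_i^\pm). \tag{3.1}$$

Moreover, if a unit vector $\psi$ satisfies

$$\langle\psi,e\rangle\ge\eta,\qquad h_{f(A_i^+)}(\psi)=h_{f(A_i^-)}(\psi)\quad(i=1,\dots,m), \tag{3.2}$$

then, for each $i$, all maximum points of $\langle\psi,f(\cdot)\rangle$ on $X_{k_i}$ lie in $A_i^+\cup A_i^-$.

DEFINITION 3.2. The mapping $f$ is *fine* if its support is infinite and, for each frame with indices in the support, $f$ is $\eta$-fine for arbitrarily small $\eta$.

LEMMA 3.1. *Suppose that $X$ has no isolated points. For each frame and each $\eta\in(0,1)$, the $\eta$-fine mappings contain an open dense subset of $\mathscr M(X,C)$.*

Proof. By contraction towards an interior point of $C$, it suffices to approximate a mapping $f_0$ with $f_0(X)+2\sigma U\subset C$ for all small $\sigma>0$. Fix such a $\sigma<\eta^2/40$, and put $d=\operatorname{card}J$.

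Choose disjoint non-empty open sets $V_1,\dots,V_q$, with $q\ge m+d+2$, such that for each $x\in X$ some $k$ satisfies

$$\operatorname{diam}(V_k\cup\{x\})<\eta,\qquad\operatorname{diam}f_0(V_k\cup\{x\})<\sigma^2, \tag{3.3}$$

and such that (3.3) holds whenever $x\in V_k$. Choose $a_k$ within $\sigma^2$ of a point of $f_0(V_k)+\sigma e$, so that the projections of any $d+2$ of the $a_k$ on $H_{J\cup\{j\}}$ are affinely independent.

Any $d+2$ of these points have a combination $v=\sum\alpha_ka_k$ with $\sum\alpha_k=0$, $v_J=0$ and $v_j=1$. Suppose that $\psi\in\xi+\theta e_j+H_J$ maps them into an interval of length $3\kappa$. Then

$$|\langle\xi,v\rangle+\theta|\le3\kappa\sum|\alpha_k|.$$

Fix $\kappa<\eta$ so small that these finitely many inequalities exclude a set of values of $\theta$ of total length less than $\eta$. This choice does not depend on $\xi$. Then (b) will hold as soon as $f(X_k)\subset a_k+\frac\kappa2U$ for all $k$.

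Put $\tau=\eta\kappa^2$, choose $0<\Delta<\tau/(2q)$, and set

$$\Lambda_k=\Delta(k+q\boldsymbol Z)\cap[-2,2],\qquad\pi(t)=\sum_{i=1}^mt_ie_{j_i}-\tfrac12|t|^2e,\qquad y_{k,t}=a_k+\delta\pi(t)\quad(t\in\Lambda_k^m).$$

Here $\delta\in(0,1)$ is so small that $|\delta\pi(t)|<\min(\sigma^2,\tau/(4q))$ for all these $t$.

As $X$ has no isolated points, there are continuous functions $\varphi_{k,t}\colon X\to[0,1]$, each attaining the value $1$, with pairwise disjoint supports and with $\operatorname{supp}\varphi_{k,t}\subset V_k$. Define

$$g=f_0+\sum_{k,t}\varphi_{k,t}\,(y_{k,t}-f_0).$$

Under (3.3) we have $|y_{k,t}-f_0(x)-\sigma e|\le3\sigma^2$. Hence $|g-f_0|\le2\sigma$ and $g\in\mathscr M(X,C)$. For small $\zeta>0$ put

$$A_{k,t}=\{\varphi_{k,t}\ge1-\zeta\},\qquad X_{k,t}=\{\varphi_{k,t}\ge1-2\zeta\},\qquad X_k=\bigcup_tX_{k,t}.$$

We claim that, if $\zeta$ is small enough, every $f$ with $|f-g|\le\zeta^2$ is $\eta$-fine. On $X_{k,t}$ we have $|f-y_{k,t}|\le\zeta$. This gives (b) and the inequality in (a).

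Let $x$ lie in none of the sets $A_{k,t}$. Take $(k,t)$ with $\varphi_{k,t}(x)>0$ if there is such a pair. Otherwise take $k$ as in (3.3) and any $t$. If $\varphi_{k,t}(x')=1$, then

$$f(x')-f(x)=s(e+v),\qquad\sigma\zeta\le s\le\sigma,\qquad|v|\le3\sigma+2\zeta/\sigma\le\eta/2.$$

For every unit vector $\psi$ with $\langle\psi,e\rangle\ge\eta$ it follows that

$$\langle\psi,f(x')-f(x)\rangle\ge s\eta/2>|f(x')-f(x)|^2/\eta. \tag{3.4}$$

So $x$ is not a peak, and (a) holds. Note that $x'\in X_k$ if $x\in X_k$.

To verify (c), choose a midpoint $t_i^*$ of two consecutive points of $\Lambda_{k_i}$, with $|t_i^*-t_i|<\tau/2$. It is not such a midpoint for any other $\Lambda_k$. Hence $\Lambda_{k_i}^m$ has exactly two points $t^{i+},t^{i-}$ nearest to $t^*$. They differ only in the $i$th coordinate, and

$$y_{k_i,t^{i+}}-y_{k_i,t^{i-}}=\ell(e_{j_i}-t_i^*e),\qquad\ell=\delta q\Delta.$$

Put $A_i^\pm=A_{k_i,t^{i\pm}}$. Then (3.1) holds for small $\zeta$.

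If $\psi$ satisfies (3.2), the numbers $t_i^\psi=\psi_{j_i}/\langle\psi,e\rangle$ satisfy $|t_i^\psi-t_i^*|\le2\zeta/(\ell\eta)$. Also, for $t'\in\boldsymbol R^m$,

$$\langle\psi,\pi(t')\rangle=\tfrac12\langle\psi,e\rangle\big(|t^\psi|^2-|t'-t^\psi|^2\big).$$

Thus, for small $\zeta$, the values at $t^{i\pm}$ exceed the other values on $\Lambda_{k_i}^m$ by a positive amount independent of $\zeta$ and $\psi$. The maximum points on $X_{k_i}$ therefore lie in the two sets $X_{k_i,t^{i\pm}}$, and by (3.4) they lie in $A_i^+\cup A_i^-$. There are only finitely many choices of $(k_i)$ and $t^*$, so one $\zeta$ serves for all. ∎

LEMMA 3.2. *If $X$ has no isolated points, most $f\in\mathscr M(X,C)$ are fine.*

Proof. The set $I_l(f)=\{\gamma:\max_X|f_\gamma|>1/l\}$ is finite, and $I_l(g)\subset I_{2l}(f)$ for all $g$ near $f$. Apply Lemma 3.1 to the finitely many frames with indices in $I_{2l}(f)$. We see that the mappings $g$ which are $(1/l)$-fine for every frame with indices in $I_l(g)$ contain an open dense set. So do the mappings whose support has at least $l$ elements. Now intersect over $l\ge2$. ∎

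**4. Ill posed best approximation problems for mappings with compact domain.** Denote by $\Sigma_{f,p}$ the set of solutions of $[f,p]$ in the space $E$ of Section 2.

LEMMA 4.1. *Let $X$ be a compact metric space, let $f\colon X\to E$ be fine, and let $p_0\in E$, $\omega>0$. There are a non-empty open set $W\subset p_0+\omega U$ and disjoint compact sets $X_1,\dots,X_q\subset X$, of diameter less than $\omega$, with the following property. For every $p\in W$ we have $\Sigma_{f,p}\subset\bigcup X_k$, and each $X_k$ which contains a solution contains at least two.*

Proof. We shall build a piece $Z=L+Y_1+Y_2$. The lens $L$ holds all but finitely many of the relevant coordinates of the normal almost fixed. The set $Y_1$ forces the ties (3.2). The set $Y_2$ allows us to replace points of convex hulls by values of $f$.

*Step 1. Choice of the level.* Let $K=f(X)$, let $I$ be the support of $f$, and let $S\supset I$ be saturated with $p_0\in H_S$. Fix $n$ as in Lemma 2.2(ii), for $F=p_0-K$ and $t=\omega/3$. Put $\rho=\rho_n$ and $\delta=\rho/20$.

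The index $\gamma\in\Gamma_n\setminus S$ will be specified in Step 6. All pieces below have level $n$ and are carried by $S$, and all reference points lie in $H_S\oplus\boldsymbol R$. By Lemmas 2.2(i) and 2.3, the intervening choices do not depend on $\gamma$. Write $N_Z$ and $\nu_Z$ for the gauge and the normal of $B^{\gamma,Z}$, and put $d_Z(p)=\min_{y\in K}N_Z(p-y)$. For $Z=Z^0$ we use the subscript $0$.

Apply Lemma 1.2 to $N_0$ and $p_0+\frac\omega3e_\gamma$, with small $\alpha$. We obtain a point $p_1\notin K$, with $|p_1-p_0|<2\omega/3$, and a unit vector $\bar\phi\in H_S\oplus\boldsymbol R$ such that:

- $\nu_0(p_1-y)$ satisfies (2.3) for all $y\in K$;
- $\nu_0(p_1-y)\to\bar\phi$ as $y\in K$ and $N_0(p_1-y)\to d_0(p_1)$.

Put $\phi=\bar\phi_S$ and $\lambda_0=d_0(p_1)/2$. Take $\sigma,a,r$ from Lemma 2.3.

*Step 2. Localization.* Given $0<\sigma_1<\min(\delta,\omega/3)$, choose a finite set $J\subset I$ such that, with $I'=I\setminus J$, the projections on $H_{I'}$ of

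$$\phi,\quad a,\quad r,\quad p_1-y,\quad\nu_0(p_1-y)\qquad(y\in K)$$

have norm at most $\sigma_1/4$. This is possible by compactness. Suppose that a piece $Z$ satisfies

$$2\rho-\sigma_1\le h_Z(\psi)\le2\rho+\sigma_1+|\psi_{I'}|\qquad(|\psi|=1). \tag{4.1}$$

Let $|p-p_1|\le\sigma_1$ and $|c-y|\le\sigma_1$, where $y\in K$. Lemma 1.1 applies, with error $2\sigma_1$, to the bodies $B^{\gamma,Z^0},B^{\gamma,Z}$ and the vectors $p_1-y$, $p-c$. We may therefore fix $\sigma_1$, and then $J$, so that for all such $Z,p,c$ the number $\lambda=N_Z(p-c)$ and the normal $\psi=\nu_Z(p-c)$ have these properties:

$$\psi\text{ satisfies (2.3)},\qquad\lambda\ge\lambda_0,\qquad|(p-c)_{I'}|\le\delta\lambda, \tag{4.2}$$

$$|\psi-\bar\phi|<\sigma\quad\text{if }\lambda\le d_Z(p). \tag{4.3}$$

For (4.3), observe that $\lambda\le d_Z(p)$ bounds $N_0(p_1-y)-d_0(p_1)$ by a fixed multiple of $\sigma_1$.

*Step 3. Adapted pieces.* Put $m=\operatorname{card}J+1$. Choose $j_0\in I'$ and $e=\pm e_{j_0}$ with $\langle\phi,e\rangle\ge0$. Since $I$ is infinite, there is an $m$-element set $G=\{j_1,\dots,j_m\}\subset I'\setminus\{j_0\}$ with $|\phi_G|\le\delta r_{j_0}/4$. Together with $j=j_0$, these data form a frame.

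Take a small $\eta<\min(\omega,r_{j_0}/4)$ for which $f$ is $\eta$-fine for this frame, with the corresponding $\kappa,\tau,X_1,\dots,X_q$. The constants in the symbols $O(\cdot)$ below do not depend on $\eta$ or $\gamma$, and we take $\eta$ as small as the finitely many ensuing estimates require.

Apply (b) to $\phi_{I'}+\frac12r_{j_0}e$ to obtain $\theta$. Put

$$\xi=\phi_{I'}+\tfrac12r_{j_0}e+\theta e_{j_0},\qquad t_i=\phi_{j_i}/\langle\xi,e\rangle,\qquad v_i=e_{j_i}-t_ie,\qquad T=I'\setminus G.$$

Then $\langle\xi,e\rangle\ge r_{j_0}/4$, $|t|\le\delta$ and $\langle\xi,v_i\rangle=0$. Also $|\xi_\beta-\phi_\beta|\le\frac34r_\beta$ for $\beta\in I'$.

Call $Z=L(T,\xi',w)+Y_1+Y_2$ *adapted* if the following three conditions hold.

- The lens has radius $\rho$, and $|\xi'-\xi_T|\le\tau$. For $\beta\in T$ we have $|\xi'_\beta-\phi_\beta|\le r_\beta$ and $w_\beta\le\tau$.
- For some non-empty compact convex sets $F_i^\pm\subset H_I\cap(\pm\frac12v_i+2\tau U)$,

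$$Y_1=\Big\{\sum_{i=1}^m\big((\rho+s_i)u_i^++(\rho-s_i)u_i^-\big):\ s\in\boldsymbol R^m,\ |s|\le\rho,\ u_i^\pm\in F_i^\pm\Big\}.$$

- The set $Y_2\subset H_I\cap\tau U$ is non-empty, compact and convex.

The set $Y_1$ is compact and convex. A point of $Y_1$ with parameter $s$ equals $\sum s_iv_i+O(\tau)$, and $\sum s_iv_i\in H_{I'}\cap2\rho U$. Moreover, $|\xi'|\le\sigma_1/2$, and for unit $\psi$ we have

$$2\rho\le h_L(\psi)\le2\rho+\rho|\psi_{I'}|+\rho|\xi'|.$$

Hence an adapted set is a piece satisfying (4.1). Any two adapted pieces are at Hausdorff distance $O(\tau)$.

*Step 4. The normals of adapted pieces.* Let $Z$ be adapted, and let $p,c,\lambda,\psi$ be as in Step 2, with $\lambda\le d_Z(p)$. Decompose

$$(p-c)/\lambda=b+\varepsilon_ne_\gamma+z+R(z)\psi+y_1+y_2, \tag{4.4}$$

where $b\in B_n(\psi)$, $z+R(z)\psi\in L(\psi)$, $y_1\in Y_1(\psi)$ and $y_2\in Y_2(\psi)$. Let $s,u_i^\pm$ be parameters of $y_1$, and put $\chi_i=h_{F_i^+}(\psi)-h_{F_i^-}(\psi)$. We claim that

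$$|\psi_\beta-\xi'_\beta|\le w_\beta\quad(\beta\in T),\qquad|\psi_{I'}-\xi|=O(\tau),\qquad\langle\psi,e\rangle\ge\eta, \tag{4.5}$$

$$|s|\le\rho/2,\qquad\chi=0,\qquad u_i^\pm\in F_i^\pm(\psi). \tag{4.6}$$

Put $\hat s=\sum s_ie_{j_i}$, which is orthogonal to $z$. By (4.3), $|\psi_{I'}|\le2\delta$. Also $|y_1+y_2-\hat s|\le2\delta$. Thus (4.2) and (4.4) give

$$|(b+z+\hat s)_{I'}|\le5\delta.$$

By (2.1), $z_\beta(\psi_\beta-\xi'_\beta)\ge0$, so $z$ satisfies (2.4). Lemma 2.3 yields $\langle b,z\rangle\ge-2\delta|z|$. Therefore

$$|z|^2=\langle b+z+\hat s,z\rangle-\langle b,z\rangle\le7\delta|z|,$$

and $|z|<\rho$. Now (2.1) gives $\psi_\beta-\xi'_\beta=w_\beta z_\beta$ on $T$. This proves the first inequality in (4.5). It also gives $|\psi_T-\xi_T|\le2\tau$, and hence the third.

It follows that

$$\chi_i=\langle\psi-\xi,v_i\rangle+O(\tau)=\psi_{j_i}-\phi_{j_i}+O(\tau). \tag{4.7}$$

Since $y_1\in Y_1(\psi)$, we have $\langle s,\chi\rangle=\rho|\chi|$, and so $s_i\chi_i\ge0$. The numbers $r_{j_i}$ were fixed before $\eta$. Hence (4.7) shows that $\hat s$ satisfies (2.4), and the argument just used gives $|s|\le7\delta<\rho/2$.

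This forces $\chi=0$. All weights $\rho\pm s_i$ are positive, so $u_i^\pm\in F_i^\pm(\psi)$. Finally, (4.7) completes the proof of (4.5).

*Step 5. Location of the minimum points.* Let $Z^*$ be the adapted piece with $\xi'=\xi_T$, $w_\beta=\tau$, $F_i^\pm=\{\pm\frac12v_i\}$ and $Y_2=\{0\}$. Let $y^*\in K$ minimize $N_{Z^*}(p_1-\cdot)$, and put

$$\psi^*=\nu_{Z^*}(p_1-y^*),\qquad p_2=p_1-\alpha(p_1-y^*),\qquad W=\{p\in H:|p-p_2|<\tau\}.$$

Here $\alpha\in(0,1)$ is independent of $\eta$ and so small that $|p_2-p_1|\le\sigma_1/2$. Then $W\subset p_1+\sigma_1U\subset p_0+\omega U$.

Let $Z$ be any adapted piece, let $p\in W$, and let $y=f(x)$ minimize $N_Z(p-\cdot)$ on $K$. By Lemma 1.1, $N_{Z^*}(p_2-y)\le d_{Z^*}(p_2)+O(\tau)$. Lemma 1.2 and (4.5), the latter applied to $\psi^*$, give

$$|\langle\psi_J^*+\xi,\,y-y^*\rangle|=O(\sqrt\tau)=O(\sqrt\eta\,\kappa).$$

For small $\eta$ this is at most $\kappa/2$. By (b), there are distinct $k_1,\dots,k_m$, determined by $\psi^*_J+\xi$ and $y^*$ alone, such that $x$ belongs to no other $X_k$.

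Let $\lambda$ and $\psi$ correspond to $p-y$. The body $\lambda B^{\gamma,Z}$ contains the ball $p-y-\lambda\psi+\lambda U$, and its interior misses $p-K$. Hence $|\lambda\psi-(y'-y)|\ge\lambda$ for $y'\in K$, that is,

$$\langle\psi,y'-y\rangle\le|y'-y|^2/(2\lambda).$$

By (4.2) and (4.5), $x$ is an $(e,\eta)$-peak. So (a) gives $x\in X_{k_1}\cup\dots\cup X_{k_m}$.

*Step 6. Choice of the piece.* Apply (c) to $k_1,\dots,k_m$ and $t$. Let $o_i$ be the midpoint of a point of $f(A_i^+)$ and a point of $f(A_i^-)$, and put

$$F_i^\pm=\big(\widehat{A_i^\pm}-o_i\big)/\ell.$$

By (3.1) these sets are admissible in Step 3. They define $Y_1$, and the equation $\chi=0$ becomes the system of equalities in (3.2). In particular, Step 4 shows that vectors satisfying (3.2) exist.

Consider the points at which $\langle\psi,f(\cdot)\rangle$ attains its maximum over some $X_{k_i}$, for some unit vector $\psi$ satisfying (3.2). Let $X_0$ be the closure of this set. By (c), the sets $A_i^\pm\cap X_0$ form a partition $\mathscr P_0$ of $X_0$. Since $A_i^\pm$ is a compact subset of $\operatorname{int}X_{k_i}$, all the maximum points in question are $(e,\eta')$-peaks for every sufficiently small $\eta'$.

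Enumerate $T=\{\beta_1,\beta_2,\dots\}$ and put

$$J_k=J\cup G\cup\{\beta_1,\dots,\beta_{k-1}\},\qquad n_k=\operatorname{card}J_k+1,\qquad M=1+\max_{y\in K}|y|.$$

For $k=1,2,\dots$ choose $\eta_k$ such that $f$ is $\eta_k$-fine for the frame obtained on replacing $J,j$ by $J_k,\beta_k$. Let $\kappa_k$ be the corresponding constant, and let $\theta_k$ be given by (b) for the vector $\xi$.

If $\eta_k$ is small enough, the sets of Definition 3.1 cover $X_0$, by (a), and their non-empty traces on $X_0$ form a partition $\mathscr P_k$ refining $\mathscr P_{k-1}$. We also require that

$$\eta_k\le r_{\beta_k}/4,\qquad n_{k+1}\eta_k\le2^{-k}\tau^2,\qquad\eta_k\le2^{-k}\kappa_l/(8M)\quad(1\le l<k).$$

Let $Y$ be the set of Lemma 1.3 for these partitions, and define

$$\xi'=\xi_T+\sum_k\theta_ke_{\beta_k},\qquad w_{\beta_k}=\kappa_k/(8M),\qquad Y_2=Y/\lambda_0.$$

By (3.1), $\operatorname{diam}f(A_i^\pm)\le2\tau^2$. Together with (a), this shows that the points of $Y_2$ have norm $O(\tau^2)$. Hence $Z=L(T,\xi',w)+Y_1+Y_2$ is adapted.

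Suppose that a unit vector $\psi$ satisfies the first inequality of (4.5). Then the distance of $\psi_I$ from $\xi+\theta_ke_{\beta_k}+H_{J_k}$ is at most

$$w_{\beta_k}+\sum_{l>k}2\eta_l\le\kappa_k/(4M).$$

The nearest vector of that affine space has norm at most $2$. Composed with $f$, it maps each level set of $\langle\psi,f(\cdot)\rangle$ into an interval of length $\kappa_k$. By (b), such a level set meets at most $n_k$ members of $\mathscr P_k$. Thus Lemma 1.3 applies to $\psi$.

Now choose $\gamma\in\Gamma_n\setminus S$ with $Z_\gamma=Z$. By (4.2) and Lemma 2.1, $\|p-y\|=N_Z(p-y)$ for all $p\in W$ and $y\in K$. Step 5 therefore gives $\Sigma_{f,p}\subset\bigcup_iX_{k_i}$.

*Step 7. Two solutions.* Let $p\in W$ and suppose that $X_{k_i}$ contains a solution. Let $c$ minimize $N_Z(p-\cdot)$ on $\widehat{X_{k_i}}$, with value $\lambda$ and normal $\psi$. Then $c\in K+\tau U$ and $\lambda\le d_Z(p)$. So (4.4)–(4.6) hold, and $\psi$ satisfies (3.2).

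Separating $p-\widehat{X_{k_i}}$ from the interior of $\lambda B^{\gamma,Z}$, and using the uniqueness of the normal, we get $c\in\widehat{X_{k_i}}(\psi)$. By (c), for some $\alpha\in[0,1]$,

$$c\in o_i+\alpha\ell F_i^+(\psi)+(1-\alpha)\ell F_i^-(\psi).$$

Put $s_i'=s_i-(1-\alpha)\ell/\lambda$. Since the faces are convex,

$$c+\lambda\big((\rho+s_i)u_i^++(\rho-s_i)u_i^-\big)\in o_i+\ell F_i^+(\psi)+\lambda\big((\rho+s_i')F_i^+(\psi)+(\rho-s_i')F_i^-(\psi)\big).$$

Replacing $s_i$ by $s_i'$ gives a parameter of norm at most $\rho/2+\tau/\lambda_0\le\rho$. Hence

$$c+\lambda y_1\in\widehat{A_i^+}(\psi)+\lambda Y_1.$$

The maximum points of $\langle\psi,f(\cdot)\rangle$ on $A_i^+$ lie in $X_0$. So this face is unchanged when $A_i^+$ is replaced by $A_i^+\cap X_0\in\mathscr P_0$. Lemma 1.3, with the factor $\lambda/\lambda_0\ge1$, now gives

$$c+\lambda y_1+\lambda y_2\in f(A_i^+)+\lambda(Y_1+Y_2).$$

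By (4.4) there is $x^+\in A_i^+$ with $N_Z(p-f(x^+))\le\lambda\le d_Z(p)$. Thus $x^+$ is a solution. Interchanging the signs, we obtain a second solution $x^-\in A_i^-$. ∎

THEOREM 4.1. *Let $0<\varepsilon<\frac12$ and let $E$ be the uniformly smooth space of Section 2, which is $(1+\varepsilon)$-isomorphic to $\ell_2(\mathfrak c)$. Let $X$ be a non-empty compact metric space without isolated points, and let $C\subset E$ be a bounded closed convex body. Then most $f\in\mathscr M(X,C)$ have the following properties.*

(i) *For every $k$, the problem $[f,p]$ has at least $k$ solutions for all $p$ in an open dense subset of $E$.*

(ii) *For most $p\in E$, the set $\Sigma_{f,p}$ is homeomorphic to the Cantor set.*

*In particular, for most $f$ the points $p\in\overline{E\setminus C}$ at which $[f,p]$ is well posed form a nowhere dense subset of $\overline{E\setminus C}$.*

Proof. By Lemma 3.2 we may suppose that $f$ is fine. Let $O_l$ be the union of all sets $W$ furnished by Lemma 4.1 with $\omega\le1/l$. It is open and dense. If $p\in\bigcap_lO_l$, the non-empty compact set $\Sigma_{f,p}$ is totally disconnected and has no isolated points. This proves (ii).

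For each $l$, the points $p$ having $k$ solutions at mutual distances at least $1/l$ form a closed set. By (ii) the union of these closed sets is residual. By Baire's theorem the union of their interiors is dense, which proves (i). ∎

Remark 4.1. In the setting of Theorem 4.1, well-posedness is equivalent to uniqueness. The well posed pairs therefore form a $G_\delta$ subset of $\mathscr M(X,C)\times\overline{E\setminus C}$. By (A) this set is dense, and its section at every $p$ is residual. Yet its section at most $f$ is nowhere dense. By (B), "nowhere dense" cannot be improved to "empty": for most $f$ the section is residual in any closed separable subset of $\overline{E\setminus C}$ prescribed in advance.

Remark 4.2. Isolated points must be excluded. Let $x_0$ be isolated, let $y_0\ne y_1$ be points of $C$, and put $f(x_0)=y_0$ and $f=y_1$ elsewhere. Take $p=y_0+t(y_0-y_1)$ with $t$ large. Then $p\notin C$, and all problems near $[f,p]$ are well posed.

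**5. Ill posed best approximation problems for compact sets.** Let $\mathscr K(E)$ be the complete space of non-empty compact subsets of $E$ with the Hausdorff distance.

THEOREM 5.1. *Let $E$ be the space of Section 2. Then most $K\in\mathscr K(E)$ have the following properties.*

(i) *For every $k$, all points of an open dense subset of $E$ have at least $k$ nearest points in $K$.*

(ii) *For most $p\in E$, the points of $K$ nearest to $p$ form a Cantor set.*

Proof. The proof of Theorem 4.1 applies to every fine mapping with compact domain. So it suffices to show that the inclusion $K\to H$ is fine for most $K$.

Fix a frame and $\eta$. In the proof of Lemma 3.1, choose the points $a_k$, in the same general position, so that they approximate a given compact set. Choose $\kappa,\Delta,\delta$ as there, with $\delta$ so small that the points $y_{k,t}$ are distinct. For $K$ within Hausdorff distance $\zeta$ of $\{y_{k,t}\}$, put

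$$A_{k,t}=X_{k,t}=K\cap(y_{k,t}+\zeta U).$$

For small $\zeta$ these sets partition $K$ into non-empty relatively open compact sets. In particular they cover all peaks, and (3.4) is not needed. The remaining verifications of (a)–(c) are unchanged.

Thus the inclusion is $\eta$-fine for all $K$ in an open dense set. The proof of Lemma 3.2, with $I_l(K)=\{\gamma:\max_{y\in K}|y_\gamma|>1/l\}$, completes the argument. ∎

Remark 5.1. No space with the properties in Theorem 5.1 can be strictly convex. Indeed, in a strictly convex Banach space most points have a unique nearest point in any given non-empty compact set [10]. We do not know whether, without additional set-theoretic assumptions, the dimension $\mathfrak c$ can be replaced by $\aleph_1$.
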